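# GmGM without Overlap: Recovering a Randomly Weighted Shared Graph from Two Partial Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian multi-Graphical Model (GmGM) learns one graph for an axis shared by several modalities, but only on the individuals present in all of them. This paper shows that the model can also reveal edges between individuals who are never measured together, even when the modalities have nobody in common.

For two modalities and $d$ individuals, we recover all but a vanishing fraction of these edges from one sample of each modality, in polynomial time. It suffices that every observed axis has length $\exp(C\sqrt{\log d})$, up to a logarithmic factor. We assume well-conditioned matrices of bounded degree, a connected shared graph with independent continuous weights bounded away from zero, spread eigenvalues on the other axes, and one fully observed neighbourhood per modality. The order $\sqrt{\log d}$ of the exponent is optimal, even when 99% of the individuals are shared.

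For any number of modalities, we prove without sparsity that a connected, generically weighted graph is identifiable, provided each modality has at least two individuals and more than $d^2$ distinct eigenvalues on its other axis.

## 1 INTRODUCTION

Many studies measure several kinds of features on one population and ask how its members depend on each other. Multi-axis graphical models answer this without treating either the rows or the columns of a data matrix as independent. They take $\mathrm{vec}[X]\sim\mathcal N(0,(\Psi\oplus B)^{-1})$, where $\Psi$ encodes a graph on the individuals and $B$ a graph on the features. Andrew, Westhead and Cutillo (2024) let several such matrices, or modalities, share the same $\Psi$.

In practice, each modality misses some individuals. Suppose $i$ appears only in the first modality and $j$ only in the second. The modalities are independent in the model, so the measurements on $i$ are independent of those on $j$, whether or not the two are adjacent. It would seem that $\Psi_{ij}$ is lost.

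We show that it can be recovered. Each eigenvalue $b$ of $B$ exposes a block of a different matrix $(\Psi+bI)^{-1}$. Together these blocks determine weighted counts of walks between observed individuals, including walks through missing ones. The first modality therefore describes the surroundings of the missing neighbours of $i$, without naming them. The second describes the surroundings of named individuals. We match the two descriptions, and determine how much data this takes.

### 1.1 Notation

The Kronecker sum is $\Psi\oplus B=\Psi\otimes I+I\otimes B$. The shared axis is a set $V$ of $d$ individuals. The graph of a symmetric matrix joins the pairs with non-zero off-diagonal entries, and $G$ is the graph of $\Psi$. We put $W=I-\Psi$ and call $(W^k)_{ij}$ a *walk sum*.

A vector is $q$-sparse if it has at most $q$ non-zero entries. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout,
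$$r=\lceil\sqrt{\log d}\,\rceil .$$
The positive constants $C,c$ depend only on the parameters $\Delta,L$ of Section 3.1, and may change from line to line.

## 2 PRIOR WORK

Kalaitzis et al. (2013) introduced the Kronecker sum model. Greenewald et al. (2019) extended it to tensors and proved rates of convergence. Shared axes are due to Andrew, Westhead and Cutillo (2024), and were scaled up by Andrew, Harris et al. (2024). These works take every axis to be completely observed.

For independent, identically distributed samples, the closest problem is *graph quilting* (Vinci et al., 2019; Chang et al., 2023). Under conditions on the edge strengths, those methods recover the edges between jointly observed variables and a superset of the others. Keret et al. (2026) characterize the features of a graph that overlapping sources determine. Chandrasekaran et al. (2012) correct for a small number of hidden variables, without identifying who they are.

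Recovering a network from a block of its resolvent is an inverse spectral problem. Burgarth and Maruyama (2009) recover the weights of a known graph. Blåsten et al. (2023) recover a graph satisfying a geometric condition from exact boundary data. Wyman and Xi (2023) ask when a local spectral measure identifies a point of a manifold. Our Theorem 1 is a quantitative statement of that kind, for sparse vectors on a graph and a few noisy moments.

We borrow covariance thresholding (Bickel and Levina, 2008), stable analytic extrapolation (Demanet and Townsend, 2019) and fractional moments (Aizenman and Molchanov, 1993). Our lower bounds exchange similar neighbourhoods, as in shotgun assembly (Mossel and Ross, 2019).

### 2.1 Unmet need

Andrew, Westhead and Cutillo (2024, Section 5) leave partially overlapping axes as an open problem. Their workaround keeps only the individuals common to all modalities. This discards everyone else, and it leaves nothing when the cohorts are disjoint.

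The workaround also changes the model. If the rows $O$ are kept and the rows $H$ are dropped, the precision matrix at eigenvalue $b$ is the Schur complement
$$\Psi_{OO}+bI-\Psi_{OH}(\Psi_{HH}+bI)^{-1}\Psi_{HO}.\tag{1}$$
Its last term depends on $b$, so the retained data do not in general have a Kronecker sum precision. We know of no recovery guarantee for partially overlapping axes.

## 3 OUR CONTRIBUTIONS

We make three contributions. First, under the assumptions below, we recover the shared graph from two modalities with arbitrary overlap, up to a vanishing fraction of its edges (Theorem 2).

Second, we show that the data size $\exp(\Theta(\sqrt{\log d}))$ used by the algorithm is necessary. If the features are independent and identically distributed, a power of $d$ is necessary (Theorem 3).

Third, we prove generic identifiability for any number of modalities, without sparsity, when the other axes have enough distinct eigenvalues (Theorem 4). All proofs are in the supplementary material.

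### 3.1 The model

Modality $\gamma$ has a *private axis* of length $m_\gamma$, with a fixed unknown matrix $B_\gamma$. Tensors are included by taking $B_\gamma$ to be a Kronecker sum. The modality also has a known index set $O_\gamma\subseteq V$, and these sets cover $V$.

Given $\Psi$, each modality independently draws a $d\times m_\gamma$ centred Gaussian matrix with precision $\Psi\oplus B_\gamma$. We observe only its rows in $O_\gamma$. We allow $n$ independent replicates, and the main case is $n=1$.

In an eigenbasis of $B_\gamma$, the observed columns are independent. The column with eigenvalue $b$ has covariance
$$M_\gamma(b)=[(\Psi+bI)^{-1}]_{O_\gamma O_\gamma}.$$
A pair of individuals is *unseen* if no index set contains both. Let $s$ be the number of unseen edges of $G$.

Until Section 3.4 there are two modalities. The effective sample size $N$ is any number with
$$N\le \frac{n\,\min\{m_1,m_2,|O_1|,|O_2|\}}{\log(d\,m_1m_2)} .$$
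Our assumptions involve two known constants $\Delta,L\ge2$.

- **(A1) Conditioning and degree.** We have $L^{-1}I\preceq\Psi\preceq I$ almost surely, and $0\preceq B_\gamma\preceq I$. All three graphs have maximum degree at most $\Delta$.
- **(A2) Random weights.** $G$ is an arbitrary fixed connected graph. The entries of $\Psi$ on its diagonal and on the edges of $G$ are independent, with densities at most $L$. The edge entries have magnitude at least $1/L$.
- **(A3) Spread.** Each $B_\gamma$ has a collection of at least $m_\gamma/L$ eigenvalues, of which at most $Lm_\gamma/\log N$ lie in any interval of length $1/\log N$.
- **(A4) One complete neighbourhood.** Each $O_\gamma$ contains some individual together with all its neighbours. We need not know which individual.

No assumption requires $O_1$ and $O_2$ to intersect.

### 3.2 The algorithm

Fix $i\in O_1$. Split the $i$th column of $W$ as $y_i+h_i$, with $y_i$ supported on $O_1$ and $h_i$ on $V\setminus O_1$. The vector $h_i$ lists the missing neighbours of $i$. Since $h_i=We_i-y_i$,
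$$h_i^TW^kh_i=(W^{k+2})_{ii}-2(W^{k+1}y_i)_i+y_i^TW^ky_i .\tag{2}$$
The right side uses only walk sums with both ends in $O_1$. For a candidate vector $g$ supported on $V\setminus O_1$, the number $g^TW^kg$ uses only walk sums with both ends in $O_2$. The next theorem says that matching $r+1$ of these numbers identifies $h_i$ up to sign.

**Theorem 1 (Walk fingerprints).** *Let $\Psi$ satisfy (A1) and (A2). Let $d\ge C$ and $0<\varepsilon\le e^{-Cr}$, and fix a vertex $i$. With probability at least $1-\varepsilon^c$, the following holds for every $h\in[-1,1]^d$ supported on the neighbours of $i$ and every $\Delta$-sparse $g\in[-1,1]^d$:*
$$\max_{0\le k\le r}|h^TW^kh-g^TW^kg|\le\varepsilon\quad\Longrightarrow\quad\min_\pm\|g\pm h\|\le\varepsilon^c .$$

The algorithm has five steps, whose parameters are specified in the proofs.

1. For each modality, soft-threshold the Gram matrix of the private axis and eigendecompose it once.
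2. Group the eigenvectors by eigenvalue, and compute the Gram matrix of the individuals within each group. This estimates $M_\gamma(b)$ at several unknown values of $b$.
3. Extrapolate to $b=\infty$, and read off the edges and walk sums within each $O_\gamma$.
4. For each $i\in O_1\setminus O_2$, find the $\Delta$-sparse vector $\hat h_i$ on $V\setminus O_1$ that best matches (2) for $k\le r$.
5. Join $i$ to the individuals at which $\hat h_i$ exceeds $1/(2L)$ in magnitude.

**Theorem 2 (Recovery with arbitrary overlap).** *Consider two modalities satisfying (A1)–(A4), with $d\ge C$ and*
$$N\ge\exp\big(C\sqrt{\log d}\big).$$
*With probability at least $1-N^{-c}$ over the weights and the data, the output differs from $G$ in at most $N^{-c}s$ pairs, all of them unseen. For each fixed $i\in O_1\setminus O_2$, we also have $\min_\pm\|\hat h_i\pm h_i\|\le N^{-c}$ with probability at least $1-N^{-c}$. For fixed $\Delta$ and $L$, the algorithm runs in polynomial time.*

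### 3.3 Additional Theorems

Roughly, a sample of size $N$ reveals $\log N$ walk sums with $\log N$ digits each. Naming a neighbour takes $\log d$ digits. This suggests a threshold at $\log^2N\asymp\log d$, and part (a) below confirms it.

**Theorem 3 (Lower bounds).** *Let $\Delta=3$, $L=20$, $d\ge C$ and $m=\max(m_1,m_2)$. Fix any matrices $0\preceq B_\gamma\preceq I$, known to the estimator. For each statement below there are two index sets sharing at least 99% of $V$ such that, for every estimator, the statement holds for some law of $\Psi$ meeting the conditions on $\Psi$ in (A1), (A2) and (A4).*

*(a) If $nm\le e^{c\sqrt{\log d}}$, the expected number of misclassified unseen pairs is at least $(1-e^{-c\sqrt{\log d}})\,s$, where $s\ge cd/\log d$.*

*(b) If each $B_\gamma$ is a multiple of the identity, the same conclusion holds for all $nm\le\sqrt d$.*

*(c) For all $n$ and $m$, the estimator errs with probability at least $c(nm)^{-2}$, although $s=2$.*

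Reporting no unseen edges makes exactly $s$ errors, so in (a) and (b) no estimator does appreciably better than that. Part (b) shows that (A3) cannot simply be dropped. Part (c) shows that the failure probability in Theorem 2 cannot decay faster than polynomially.

### 3.4 Uniqueness

Now allow any number of modalities, and drop (A1)–(A4). We require only that each $\Psi\oplus B_\gamma$ be positive definite.

**Theorem 4 (Identifiability).** *Let $G$ be any connected graph. Suppose that the index sets cover $V$, that each has at least two elements, and that each $B_\gamma$ has more than $d^2$ distinct eigenvalues. The following holds for Lebesgue-almost every $\Psi$ with graph $G$. If matrices $\Psi',B'_\gamma$ of the same sizes, with arbitrary graphs, give the same law for the observations, then*
$$\Psi'=Z\Psi Z+\alpha I,\qquad B'_\gamma=B_\gamma-\alpha I,$$
*where $\alpha\in\mathbb R$ and $Z$ is a diagonal matrix of signs that is constant on each $O_\gamma$.*

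These changes never affect the law, and they preserve every graph. The single-axis model has no analogue of Theorem 4: there the covariance of an unseen pair can be perturbed freely.

## 4 RESULTS

Our results are theoretical, and we report no experiments. Here we spell them out for one sample, $n=1$, with $m_1=m_2=m\le d$ and $|O_\gamma|\ge d/3$.

| Setting | Number of features | Unseen edges |
|---|---|---|
| (A1)–(A4), any overlap including none | $m\ge e^{C\sqrt{\log d}}$ | almost all recovered |
| Worst case, 99% overlap, known $B_\gamma$ | $m\le e^{c\sqrt{\log d}}$ | not recoverable |
| Worst case, 99% overlap, i.i.d. features | $m\le\sqrt d$ | not recoverable |

For comparison, a completely observed single-axis graph with bounded degree, conditioning and inverse edge weights needs only $O(\log d)$ samples (Cai et al., 2011).

The assumptions are met by every connected graph of maximum degree $\Delta$ under simple weight laws. Take the diagonal uniform on $[0.45,0.55]$ and the edges uniform on $[1/(8\Delta),1/(4\Delta)]$, with any fixed signs. Then $\Psi$ satisfies (A1) and (A2) for $L$ large enough in terms of $\Delta$. A tridiagonal $B_\gamma$ with diagonal $1/2$ and off-diagonal $1/4$ has eigenvalues $\frac12+\frac12\cos\frac{k\pi}{m+1}$, whose middle third satisfies (A3).

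In this example with $m=d$, any such pair of index sets satisfying (A4) gives at most $d^{-c}s$ errors with high probability. Recovery is exact whenever $s<N^c$.

## 5 LIMITATIONS AND FUTURE WORK

Theorem 2 concerns two modalities, as in both multi-omics datasets of the GmGM paper. With three or more, the missing neighbours of an individual may themselves form unseen pairs. We prove only identifiability in that case.

Our constants are large, and those in the upper and lower bounds do not match. Step 4 examines up to $(3dN)^{\Delta}$ candidates per individual, so the algorithm is far slower than GmGM. It recovers each $h_i$ only up to sign, and we give no finite-sample guarantee for the private graphs.

The method also relies on the way a Kronecker sum depends on $b$. Its behaviour under departures from that model remains open.

## 6 CONCLUSION

Under (A1)–(A4), two modalities can be joined along a shared axis without sharing a single individual. One sample of each recovers almost all the edges between them, once the axes reach length $\exp(\Theta(\sqrt{\log d}))$ up to a logarithmic factor. The information comes from the varying eigenvalues of the private axes, which a model with identically distributed features does not have.

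---

# Supplementary Materials

Section A fixes notation and two standard facts. Section B proves Theorem 1 (B.1), Theorem 2 (B.2 and B.3), Theorem 3 (B.4) and Theorem 4 (B.5).

## A NOTATION

Distances are measured in $G$. We put $q=2\Delta$, $D=q^2$ and $R=2q(r+1)$. By (A1), the spectrum of $W$ lies in $[0,1-1/L]$.

*Concentration.* Let $x$ be a centred Gaussian vector whose covariance has norm at most $L$. Let $\|A\|\le1$ and $\mathrm{rank}\,A\le p$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for $0<\lambda\le1$,
$$\mathbb P\big(|x^TAx-\mathbb E\,x^TAx|>p\lambda\big)\le2e^{-cp\lambda^2}.\tag{3}$$

*Ellipses.* For a real interval, $\mathcal E_\rho$ is the filled ellipse with foci at its endpoints whose semi-axes sum to $1+\rho$ times its half-length. If a function is holomorphic and bounded by $K$ on $\mathcal E_\rho$, its $p$th Chebyshev coefficient on the interval has magnitude at most $2K(1+\rho)^{-p}$ (Trefethen, 2013, Theorem 8.1).

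## B PROOFS

### B.1 Walk fingerprints

**Lemma 1 (Small-value lemma).** *Let $P$ be a non-zero polynomial with integer coefficients, of total degree at most $p$ and degree at most $Q$ in each variable. For independent inputs with densities at most $L$,*
$$\mathbb E|P|^{-1/(2Q)}\le(1+4L)^p .$$

*Proof.* Any such input $x$ satisfies $\mathbb E|x-z|^{-1/2}\le1+4L$ for all $z\in\mathbb C$. Choose a variable that occurs in $P$, and let $P_1$ be the coefficient of its highest power. Condition on the other variables and factor $P$ over $\mathbb C$. Hölder's inequality gives $\mathbb E|P|^{-1/(2Q)}\le(1+4L)\,\mathbb E|P_1|^{-1/(2Q)}$. After at most $p$ repetitions we reach a non-zero integer. ∎

The next lemma shows that cancellation cannot hide a sparse vector from a distant vertex for more than $D$ steps.

**Lemma 2 (Propagation lemma).** *Fix a vertex $i$ and $\eta\in(0,1)$. With probability at least $1-C^r\eta^c$, the following holds for every vertex $x$ within distance $R$ of $i$ and every non-zero $q$-sparse $u$ with $\ell=\mathrm{dist}(x,\mathrm{supp}\,u)\le r$:*
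$$\max_{\ell\le k\le\ell+D}|(W^ku)_x|\ \ge\ \eta\min_{y\in\mathrm{supp}\,u}|u_y| .$$

*Proof.* Order the support of $u$ by distance from $x$. Let $S$ consist of the points before the first gap larger than $q$, or of all the points if there is no such gap. Let $\ell'$ be the largest distance in $S$. Then $\ell'+q\le\ell+D$, and for $k\le\ell'+q$ the number $(W^ku)_x$ involves only $u_S$. Consider
$$K=\big[(W^k)_{xy}\big]_{\ell\le k\le\ell'+q,\ y\in S}.$$

We claim that $K$ has full column rank for some symmetric $W$ supported on $G$ and the diagonal. Put weight $\omega$ on a shortest-path tree rooted at $x$, and zero on the other edges. Put distinct non-zero diagonal entries $a_y$ on $S$, and zero elsewhere. As $\omega\to0$, coefficient by coefficient,
$$\omega^{-\mathrm{dist}(x,y)}\sum_k(W^k)_{xy}z^k\ \longrightarrow\ z^{\mathrm{dist}(x,y)}\prod_{y'}(1-a_{y'}z)^{-1},$$
where $y'$ ranges over the points of $S$ on the tree path from $x$ to $y$, endpoints included.

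A non-trivial combination of these limits is non-zero. Indeed, it has a pole at $1/a_y$, where $y$ is a farthest point with a non-zero coefficient. It is also a polynomial of degree at most $\ell'+q$ divided by $\prod_{y\in S}(1-a_yz)$. So it has a non-zero Taylor coefficient with index between $\ell$ and $\ell'+q$. This proves the claim for small $\omega\ne0$.

Some maximal minor $P$ of $K$ is therefore a non-zero integer polynomial in the entries of $W$. Its total degree is at most $q(r+D)$. A walk at most $D$ steps longer than a shortest path uses any edge or loop at most $D+1$ times. Hence $P$ has degree at most $q(D+1)$ in each variable.

Lemma 1 and Markov's inequality give $\mathbb P(|P|<q!\,\eta)\le C^r\eta^c$. The entries of $K$ have magnitude at most 1, so Cramer's rule gives $\|Ku_S\|_\infty\ge|P|\,\|u_S\|_\infty/q!$. A union bound over the at most $C^r$ pairs $(x,S)$ finishes the proof. ∎

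**Lemma 3 (Product lemma).** *Let $P,Q$ be power series with coefficients bounded by $C$. Suppose each has a coefficient of magnitude at least $\delta\in(0,1]$ with index at most $D$. Then $PQ$ has a coefficient of magnitude at least $c\delta^{4D+2}$ with index at most $2D$.*

*Proof.* Write $\|P\|_\rho=\sum_k|P_k|\rho^k$ for $\rho\le1/2$. This norm is submultiplicative. Let $\bar P,\bar Q$ be the truncations at degree $D$. By rescaling and compactness, $\|\bar P\bar Q\|_\rho\ge c_0\|\bar P\|_\rho\|\bar Q\|_\rho$, where $c_0>0$ depends only on $D$.

We have $\|\bar P\|_\rho\ge\delta\rho^D$ and $\|P-\bar P\|_\rho\le C\rho^{D+1}$, and likewise for $Q$. Take $\rho=c\delta^2$ with $c$ small. Then $\|PQ\|_\rho\ge\frac12c_0\delta^2\rho^{2D}$. The terms of $PQ$ above degree $2D$ contribute at most $C\rho^{2D+1}$, which is less than half of this bound. ∎

**Proof of Theorem 1.** Define scales $\eta_0>\dots>\eta_{2q+1}=\varepsilon$ by $\eta_{a+1}=\eta_a^{16D+10}$. Then $\eta_0$ is a fixed positive power of $\varepsilon$. By increasing the constant in the theorem, we may assume $\eta_0\le e^{-C_1r}$ with $C_1$ as large as needed. Let $\mathcal G$ be the event that $\|W\|\le1$ and Lemma 2 holds with $\eta=\eta_0$. It fails with probability at most $\varepsilon^c$.

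Put $u=h-g$ and $v=h+g$. These are $q$-sparse, and the hypothesis says that $|u^TW^kv|\le\varepsilon$ for $k\le r$. If $|u_y|<\eta_0$ at every neighbour $y$ of $i$, then
$$\|u\|^2=2u^Th-u^Tv\le2\Delta\eta_0+\varepsilon,$$
and the conclusion holds. The same applies to $v$. It remains to exclude pairs in which both vectors have an entry of magnitude at least $\eta_0$ at a neighbour of $i$.

*Step 1: rounding.* The two vectors have at most $2q$ non-zero entries in total. So one of the $2q+1$ ranges $[\eta_{a+1},\eta_a)$ contains none of their magnitudes. Write $\eta=\eta_{a+1}$. Delete the entries smaller than $\eta$, and round the others away from zero to multiples of $\eta$.

The new vectors, still called $u,v$, have all non-zero entries of magnitude at least $\eta_a$. Both supports contain a neighbour of $i$, and
$$|u^TW^kv|\le C\eta\qquad(k\le r).\tag{4}$$
For each $a$ there are at most $(Cd/\eta)^{2q}$ such pairs. We fix one and bound the probability that both $\mathcal G$ and (4) hold.

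*Step 2: choosing vertices.* Let $\ell(x)=\mathrm{dist}(x,\mathrm{supp}\,u)+\mathrm{dist}(x,\mathrm{supp}\,v)$. Since $G$ is connected and $(\Delta+1)^R<d$, there is a shortest path of length $R$ starting at $i$. Each support point is within distance $r/2$ of at most $r+1$ of its $R+1$ vertices. Hence $\ell>r$ somewhere on the path.

Also $\ell(i)\le2$, and $\ell$ changes by at most 2 per step. We can therefore choose vertices $x_1,\dots,x_J$ on the path, with $J\ge cr$, such that
$$\ell(x_{j+1})>\ell(x_j)+2D,\qquad \ell(x_J)+2D+1\le r .$$

*Step 3: a volume bound.* Condition on all entries of $W$ except the diagonal entries at $x_1,\dots,x_J$. Let $\mathcal S\subset\mathbb R^J$ be the set of their values for which $\mathcal G$ and (4) hold. Take two points of $\mathcal S$ that agree in the first $j-1$ coordinates. Call their matrices $W,W'$, and put $x=x_j$. For $k\le\ell(x)+2D+1$, telescoping gives
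$$u^T(W^k-W'^k)v=(W_{xx}-W'_{xx})\sum_{p+p'=k-1}(W^pu)_x\,(W'^{p'}v)_x .$$
The later vertices contribute nothing, because their value of $\ell$ exceeds $k-1$.

The sum is a coefficient of a product of two power series. Divide them by $z^{\mathrm{dist}(x,\mathrm{supp}\,u)}$ and $z^{\mathrm{dist}(x,\mathrm{supp}\,v)}$ respectively. Since both $W$ and $W'$ satisfy $\mathcal G$, Lemma 3 applies with $\delta=\eta_a^2\le\eta_0\eta_a$. For some permitted $k$, the sum thus has magnitude at least $c\eta_a^{8D+4}$. By (4),
$$|W_{xx}-W'_{xx}|\le C\eta\,\eta_a^{-(8D+4)}\le\eta^{1/2}.$$
Integrating from the last coordinate to the first, $\mathcal S$ has volume at most $\eta^{J/2}$. By (A2), it has probability at most $(L\eta^{1/2})^J\le\eta^{J/3}$.

*Step 4: a union bound.* For large $C_1$ we have $\eta^{J/6}\le e^{-cC_1r^2}\le(Cd)^{-2q}$, because $r^2\ge\log d$. For large $d$ we also have $\eta^{J/6}\le\eta^{2q+1}$. Hence $(Cd/\eta)^{2q}\eta^{J/3}\le\eta$. Summing over $a$ completes the proof. ∎

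### B.2 Estimating the walk sums

In this section we condition on $\Psi$ and assume $N\ge C$. First fix a modality and drop its index. The eigenvalues $b$ are unknown, so we use the parameter
$$t(b)=\mathrm{tr}\,M(b)/|O|,$$
and define the matrix function $F$ by $F(t(b))=M(b)$. For $b\in[0,1]$ we have $1/2\le t(b)\le L$ and $t'(b)\le-1/4$. The point $b=\infty$ corresponds to $t=0$.

**Lemma 4 (Extrapolation lemma).** *Assume (A1) and (A3). Then $F$ extends holomorphically, with entries bounded by $C$, to the $c$-neighbourhood of $[0,t(0)]$. With probability at least $1-1/N$, we can compute polynomials $\hat F_{ij}$, for all $i,j\in O$, that are within $N^{-c}$ of $F_{ij}$ on the disc $|t|\le c$.*

*Proof.* Put $w=1/(1+b)$, so that $M=\sum_{k\ge0}w^{k+1}(W^k)_{OO}$. This is holomorphic and bounded by $C$ for $|w|\le1+1/(2L)$. Since $W\succeq0$, we have $dt/dw\ge1$ on $[0,1]$. Thus $\mathrm{Re}\,dt/dw\ge1/2$ on a convex $c$-neighbourhood of $[0,1]$. There the map $w\mapsto t$ is injective and shrinks distances by at most a factor of 2. Its image contains a $c$-neighbourhood of $[0,t(0)]$, which proves the first claim.

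*Step 1: the private Gram matrix.* Let $X$ be the observed matrix, and let a bar denote the average over replicates. The matrix $\hat T=\overline{X^TX}/|O|$ has mean $T=t(B)$. Put $\lambda=N^{-1/4}$ and $\tau=N^{-1/12}$. By (3), we may assume that $\hat T-T$ has entries of magnitude at most $\lambda$.

Let $\hat T_\tau$ and $T_\tau$ be the entrywise soft-thresholdings at $\tau$. A row of $T$ has at most $4L^2/\tau^2$ entries larger than $\tau/2$ in magnitude. Therefore $\|\hat T_\tau-T_\tau\|\le4L^2\lambda/\tau^2$.

The expansion $(a+b)^{-1}=\sum_j(1-b)^j(1+a)^{-j-1}$, for $a\ge1/L$, shows that $t$ is within $Ce^{-cp}$ of a polynomial of degree $p$ on $[0,1]$. Such a polynomial in $B$ has at most $(\Delta+1)^p$ non-zero entries per row. Hence
$$\|T_\tau-T\|_F^2/m\le(\Delta+1)^p\tau^2+Ce^{-cp}.$$
Take $p$ to be a small multiple of $\log N$. For $\delta=N^{-c}$ with $c$ small, we obtain
$$\max\big\{\lambda,\ \|\hat T_\tau-T_\tau\|,\ \|T_\tau-T\|_F/\sqrt m\big\}\le\delta^4 .$$

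*Step 2: values of $F$.* Fix a smooth $f\ge0$, supported in $[-1,1]$, whose integer translates sum to 1. Put $f_a(t)=f(t/\delta-a)$ for integers $0\le a\le(L+1)/\delta$. On symmetric matrices, $f_a$ is $C/\delta$-Lipschitz in both the operator and the Frobenius norm. This follows from Fourier inversion and the bound $\|e^{\mathrm i A}-e^{\mathrm i A'}\|\le\|A-A'\|$, valid in both norms.

Let $\nu$ be the empirical distribution of the eigenvalues of $T$, and compute
$$\hat Q_a=\overline{Xf_a(\hat T_\tau)X^T}/m,\qquad\hat\nu_a=\mathrm{tr}\,f_a(\hat T_\tau)/m .$$
We make three replacements in $\hat Q_a$.

- Replace $\hat T_\tau$ by the deterministic matrix $T_\tau$. This changes each entry by at most $C\delta^3$, since (3) bounds the diagonal of $\overline{XX^T}/m$ by $L+1$.
- Replace the result by its mean. By (3), this costs at most $\lambda$. The mean is $m^{-1}\sum_kM(b_k)\,u_k^Tf_a(T_\tau)u_k$, where $(b_k,u_k)$ are the eigenpairs of $B$.
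- Replace $T_\tau$ by $T$. By Cauchy–Schwarz and the Frobenius bound, this costs at most $C\delta^3$.

The same comparison applies to $\hat\nu_a$. Thus, entrywise,
$$\hat Q_a=\int f_aF\,d\nu+O(\delta^3),\qquad\hat\nu_a=\int f_a\,d\nu+O(\delta^3).$$
We have used (3) at most $m^2+Cd^2N$ times. Each use fails with probability at most $2e^{-c\sqrt N\log(dm)}$, so the total is at most $1/N$.

Call the point $a\delta$ *heavy* if $\hat\nu_a\ge\delta^2$. A heavy point lies within $\delta$ of an eigenvalue of $T$, and
$$\hat Q_a/\hat\nu_a=F(a\delta)+O(\delta).\tag{5}$$

*Step 3: separated points.* The eigenvalues farther than $\delta$ from every heavy point have $\nu$-mass at most $C\delta$. Let $\sigma\ge1/\log N$, and take a maximal $\sigma$-separated set of heavy points. The intervals of radius $2\sigma$ around them cover all the remaining mass.

By (A3) and $|t'|\ge1/4$, some part of $\nu$ with mass at least $1/L$ gives each of these intervals mass at most $C\sigma$. So the set has at least $c/\sigma$ points. Let $k=\lfloor c_1\log N\rfloor$ with $c_1$ small. We can then find heavy points $t_1<\dots<t_k$ that are $c/k$-separated, with $c$ independent of $c_1$.

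*Step 4: extrapolation.* Consider the ellipses of the interval $[0,t_k]$, where $1/3\le t_k\le t(0)+\delta$. For a small constant $\rho$, the function $F_{ij}$ is bounded by $C$ on $\mathcal E_{3\rho}$. Its Chebyshev coefficients are therefore bounded by $C(1+3\rho)^{-p}$.

Let $\hat F_{ij}$ be a polynomial of degree at most $C\log N$ that obeys these coefficient bounds and agrees with the estimates (5) at $t_1,\dots,t_k$ to within $C\delta$. Finding it is a linear program, for which the truncated series of $F_{ij}$ is feasible.

The difference $E=\hat F_{ij}-F_{ij}$ is bounded by $C$ on $\mathcal E_{2\rho}$, and by $C\delta$ at the $k$ points. Separation gives
$$\prod_{a'\ne a}|t_a-t_{a'}|\ge(c/k)^{k-1}(a-1)!\,(k-a)!\ge c^k .$$
So the Lagrange interpolant $P$ of $E$ at these points is bounded by $C^k\delta$ on $\mathcal E_{2\rho}$. This is at most $\delta^{1/2}$ when $c_1$ is small.

The function $E-P$ is bounded by $C$ on $\mathcal E_{2\rho}$ and has $k$ zeros in $[0,t_k]$. Map that ellipse to the unit disc and divide out the $k$ Blaschke factors. Each factor is at most $e^{-c}$ on $\mathcal E_\rho$, so $|E-P|\le Ce^{-ck}$ there. Hence $|E|\le N^{-c}$ on $\mathcal E_\rho$, which contains a disc $|t|\le c$. ∎

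**Lemma 5 (Calibration lemma).** *Assume (A1)–(A4), and suppose the conclusion of Lemma 4 holds for both modalities. Then we can determine all edges within each $O_\gamma$. For one unknown $\alpha\in[0,1]$, we can also estimate $[(W-\alpha I)^k]_{ij}$ to within $C^rN^{-c}$, for all $k\le r+2$ and all $i,j$ in a common index set.*

*Proof.* First consider one modality. Put $\alpha=\mathrm{tr}\,W_{OO}/|O|$, $\tilde W=W-\alpha I$ and $z=1/(b+1-\alpha)$. Then
$$F=\sum_{k\ge0}z^{k+1}(\tilde W^k)_{OO}.$$
Taking traces gives $t=z+\kappa z^3+O(z^4)$ for some scalar $\kappa$. Therefore
$$F(t)=tI+t^2\tilde W_{OO}+t^3\big((\tilde W^2)_{OO}-\kappa I\big)+O(t^4).$$
By Cauchy's estimates, $\hat F$ gives these coefficients to within $CN^{-c}$. Thresholding the coefficient of $t^2$ at $1/(2L)$ finds the edges in $O$ exactly. From now on, every sum over a row of $\tilde W_{OO}$ is restricted to its at most $\Delta+1$ known positions.

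Let $h_i$ be the part of $We_i$ outside $O$. The coefficient of $t^3$ in $F_{ii}$, minus $\sum_{j\in O}\tilde W_{ij}^2$, equals $\|h_i\|^2-\kappa$. Each $\|h_i\|^2$ is either zero or at least $L^{-2}$, and by (A4) one of them is zero. So minimizing the estimate finds an individual $a$ with no missing neighbours.

For this individual, the identity $(\Psi+bI)^{-1}=z\big(I+\tilde W(\Psi+bI)^{-1}\big)$ gives
$$z(t)=\frac{F_{aa}(t)}{1+\sum_{j\in O}\tilde W_{aj}F_{ja}(t)} .$$
Take a small constant $\rho_1$ such that, on $|t|\le2\rho_1$, the denominator has magnitude at least $1/2$ and $|z(t)-t|\le|t|/2$. Substituting our estimates gives $z$ and $z'$ to within $CN^{-c}$ on the circle $|t|=\rho_1$. Now
$$(\tilde W^k)_{ij}=\frac1{2\pi\mathrm i}\oint_{|t|=\rho_1}F_{ij}(t)\,z(t)^{-k-2}z'(t)\,dt .$$
Substituting again estimates this walk sum with error at most $C^{k+1}N^{-c}$. In particular, we learn exactly which individuals have missing neighbours.

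It remains to align the shifts $\alpha_1,\alpha_2$ of the two modalities. If they share an individual $i$, comparing the estimates of $W_{ii}-\alpha_1$ and $W_{ii}-\alpha_2$ gives $\alpha_2-\alpha_1$.

Otherwise put $Y=W_{O_1O_2}$. It has $s$ non-zero entries, and $s\ge1$ because $G$ is connected. We have
$$(\alpha_2-\alpha_1)\|Y\|_F^2=\sum_{i\in O_1}h_i^T(W-\alpha_1I)h_i-\sum_{j\in O_2}\big[(W-\alpha_2I)_{O_2O_2}Y^TY\big]_{jj}.$$
Identity (2) remains true when $W$ is replaced by $W-\alpha_1I$ throughout, including in the definition of $y_i$. So the first modality estimates the terms of the first sum, and also $\|Y\|_F^2=\sum_i\|h_i\|^2$. The second modality estimates the terms of the second sum, because $Y^TY=(\tilde W^2)_{O_2O_2}-(\tilde W_{O_2O_2})^2$ for $\tilde W=W-\alpha_2I$.

Only individuals with missing neighbours contribute, and we sum over those alone. Each sum then has error at most $CsN^{-c}$, while $\|Y\|_F^2\ge s/L^2$. This gives $\alpha_2-\alpha_1$ to within $CN^{-c}$.

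Finally, the binomial theorem converts powers of $W-\alpha_2I$ into powers of $W-\alpha_1I$. It multiplies the errors by at most $C^r$. ∎

### B.3 Recovery

**Proof of Theorem 2.** With probability at least $1-2/N$, Lemma 5 applies. Work on this event, and write $\tilde W=W-\alpha I$. All pairs that are not unseen are classified correctly.

Fix $i\in O_1\setminus O_2$. Identity (2), applied to $\tilde W$, estimates $h_i^T\tilde W^kh_i$ for $k\le r$. Consider all $\Delta$-sparse vectors $g$ supported on $V\setminus O_1\subseteq O_2$, with entries in $N^{-1}\mathbb Z\cap[-1,1]$. For each, Lemma 5 estimates $g^T\tilde W^kg$. Let $\hat h_i$ minimize the largest estimated discrepancy over $k\le r$.

A rounding of $h_i$ is among the candidates. So the true discrepancies of $\hat h_i$ are at most $C^rN^{-c}$. By the binomial theorem, the same holds with $W$ in place of $\tilde W$. The lower bound on $N$ now gives
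$$\max_{k\le r}\big|h_i^TW^kh_i-\hat h_i^TW^k\hat h_i\big|\le\varepsilon,\qquad\varepsilon=N^{-c},$$
and makes $\varepsilon$ small enough for Theorem 1.

If $h_i=0$, the case $k=0$ gives $\|\hat h_i\|^2\le\varepsilon$. Otherwise $\min_\pm\|\hat h_i\pm h_i\|\le\varepsilon^c$, unless the event of Theorem 1 fails at $i$. This proves the claim for a fixed individual. Whenever either bound holds, thresholding finds the support of $h_i$ exactly.

At most $s$ individuals in $O_1\setminus O_2$ have $h_i\ne0$. Each fails with probability at most $\varepsilon^c$, and then contributes at most $2\Delta$ errors. By Markov's inequality, there are at most $2\Delta s\,\varepsilon^{c/2}$ errors, except with probability $\varepsilon^{c/2}$. Decreasing $c$ gives the stated bound.

The computation consists of two eigendecompositions, polynomially many matrix products, linear programs and contour integrals, and a search over at most $(3dN)^\Delta$ candidates per individual. Numerical accuracy polynomial in $1/N$ suffices. ∎

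### B.4 Lower bounds

**Proof of Theorem 3.** Take the diagonal entries uniform on $[0.45,0.55]$ and the edge entries uniform on $[0.05,0.1]$. For maximum degree 3, the spectrum of $\Psi$ lies in $[0.15,0.85]$. The conditions on $\Psi$ then hold with $L=20$.

The matrices (1) have eigenvalues in $[0.15,2]$. Suppose two choices of $\Psi$ give matrices (1) within $\varepsilon$ in Frobenius norm, for both modalities and every eigenvalue $b$. Then the Kullback–Leibler divergence between the two laws of the data is at most $Cnm\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most
$$C\varepsilon\sqrt{nm}.\tag{6}$$

*The graphs for (a) and (b).* Given $\ell$, put $s=\lfloor d/(200\ell)\rfloor$. Form $s$ *left* paths, which make up $O_1\setminus O_2$, and $s$ *right* paths, which make up $O_2\setminus O_1$. Each has $\ell$ vertices. All other individuals are shared and form one long path. Attach the last vertex of each short path to its own vertex of the long path.

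For a permutation $\pi$, join the first vertex of left path $a$ to the first vertex of right path $\pi(a)$, with weight $w_a$. Call this edge $(a,\pi(a))$. These are the unseen edges. The graph is connected, has maximum degree 3 and satisfies (A4). We draw $\pi$ uniformly, and reveal all the weights but not $\pi$.

Consider a short path missing from a modality, and let $K(b)$ be the inverse of its block of $\Psi+bI$. The path contributes to (1) only at its two points of attachment. The contributions are $K_{11}$, $K_{1\ell}$ and $K_{\ell\ell}$, multiplied by the attaching weights. A Neumann series gives $|K_{1\ell}(b)|\le C2^{-\ell}$.

*(a)* Take $\ell=\lfloor\frac13\sqrt{\log_2d}\rfloor$ and $\varepsilon=2^{-\ell}$. The *type* of $a$ lists $w_a$ and the entries of $\Psi$ within left path $a$ and right path $\pi(a)$, rounded down to multiples of $\varepsilon$. There are at most $2^{4\ell^2}\le d^{4/9}$ types.

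Suppose $a$ and $a'$ have the same type, and let $\pi'$ exchange their partners. Only boundedly many entries of (1) change. The terms $w_a^2K_{11}$ change by $O(\varepsilon)$, by the resolvent identity. The terms involving $K_{1\ell}$ are $O(\varepsilon)$, and those involving $K_{\ell\ell}$ do not change. So (6) applies to $\pi$ and $\pi'$.

Within each type, pair the indices in increasing order, leaving at most one unpaired. The exchange preserves all types. For fixed $a$, exchanging with its mate is therefore an involution $\pi\mapsto\pi'$ on the permutations for which $a$ is paired.

The pair $(a,\pi(a))$ is an edge under $\pi$ and a non-edge under $\pi'$. By (6), its two error probabilities sum to at least $1-C\varepsilon\sqrt{nm}$. Averaging over $\pi$ and summing over $a$, the expected number of missed edges plus false edges is at least
$$(1-C\varepsilon\sqrt{nm})\,(s-\text{number of types}).\tag{7}$$
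For $nm\le2^\ell$ this is at least $(1-e^{-c\sqrt{\log d}})s$. The bound holds after averaging over the weights and $\pi$, and hence for some fixed $\pi$.

*(b)* Now each modality has a single eigenvalue $b$. Take $\ell=\lceil\log_2d\rceil$ and $\varepsilon=d^{-0.3}$. The type need only list three rounded numbers: $w_a$, and $K_{11}(b)$ for each of the two paths, at the eigenvalue of the modality that misses it. There are at most $Cd^{0.9}$ types. The same argument gives (7), which proves the claim for $nm\le\sqrt d$.

*(c)* Let the shared individuals form a path. Attach two individuals $i_1,i_2\in O_1\setminus O_2$ to one of its ends. Join them to $j_1,j_2\in O_2\setminus O_1$ by one of the two perfect matchings, with weight $w_a$ on the matching edge at $i_a$.

Consider four pairs of weights: the two attaching edges, the two matching edges, the diagonals at $i_1,i_2$, and the diagonals at $j_1,j_2$. With probability at least $c\varepsilon^4$, each pair agrees to within $\varepsilon$. On this event, relabelling the two individuals missing from a modality turns one matching into the other, up to $O(\varepsilon)$ in Frobenius norm. Such relabelling does not change that modality's law.

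For $\varepsilon=c/\sqrt{nm}$, the bound (6) is at most $1/2$. Given the event, the error probability averaged over the two matchings is then at least $1/4$. ∎

### B.5 Uniqueness

**Lemma 6 (Cut lemma).** *Let $G$ be connected and $d\ge2$. For almost every $\Psi$ with graph $G$, every principal submatrix has simple eigenvalues, and the eigenvectors of $\Psi$ satisfy*
$$\sum_{i\in U}v_k(i)v_l(i)\ne0\qquad\text{for all }k\ne l\text{ and all }\emptyset\ne U\subsetneq V.\tag{8}$$
*In particular, no eigenvector has a zero entry.*

*Proof.* The discriminant of each principal submatrix is a non-zero polynomial, as diagonal matrices show. This gives the first claim.

Fix $U$, and let $P_U$ be its coordinate projection. When the eigenvalues $\lambda_k$ are simple, (8) holds exactly when
$$\prod_{k\ne l}\mathrm{tr}\big[\mathrm{adj}(\lambda_kI-\Psi)\,P_U\,\mathrm{adj}(\lambda_lI-\Psi)\,P_U\big]\ne0 .$$
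This product is symmetric in the eigenvalues, so it is a polynomial in $\Psi$. We show that it does not vanish identically.

Near a diagonal matrix with distinct entries, the eigenvectors are analytic. Index them by vertices and normalize them by $v_k(k)=1$. It suffices to show that each sum in (8) is a non-zero analytic function there. By orthogonality we may replace $U$ by its complement, so assume $k\notin U$.

Write $a_y$ for the diagonal entries. Put weight $\omega$ on a subtree containing $k$, and zero on all other edges. As $\omega\to0$, a vertex $i$ of the subtree has
$$v_k(i)=(1+o(1))\prod_y\frac{\omega}{a_k-a_y},$$
where $y$ ranges over the tree path from $k$ to $i$, excluding $k$. Outside the subtree, $v_k$ vanishes.

Take a path $k=y_0,\dots,y_p=l$ in $G$. If it avoids $U$, extend it to a subtree meeting $U$ in exactly one vertex. The sum in (8) then has exactly one non-zero term.

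If the path meets $U$, use the path as the subtree. The coefficient of $\omega^p$ in the sum is
$$\sum_{j:\,y_j\in U}\ \prod_{e=1}^{j}\frac1{a_k-a_{y_e}}\ \prod_{e=j}^{p-1}\frac1{a_l-a_{y_e}} .$$
Let $j\ge1$ be the smallest index that occurs. If $j=p$, there is only one term. Otherwise only the $j$th term has a pole along $a_l=a_{y_j}$. In both cases the coefficient is a non-zero rational function of the diagonal.

Taking $U=\{i\}$ in (8) gives the last statement. ∎

**Proof of Theorem 4.** Take $\Psi$ as in Lemma 6, and first fix a modality. Its covariance is $\sum_kM(b_k)\otimes\Pi_k$, where $b_k$ are the distinct eigenvalues of $B$ and $\Pi_k$ their projections. Tracing out the shared axis gives $\sum_k\mathrm{tr}M(b_k)\,\Pi_k$. Since $\mathrm{tr}M$ is strictly decreasing to the right of its poles, the law determines each $\Pi_k$ and each $M(b_k)$. Thus $B'=\sum_kb'_k\Pi_k$ and $M'(b'_k)=M(b_k)$.

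The rational maps $M$ and $M'$ parametrize irreducible curves of degree at most $d$. They share more than $d^2$ points, so by Bézout's theorem they coincide.

By Lemma 6, $\mathrm{tr}M$ has exactly $d$ poles. Also $M$ has no finite zero. At such a zero, the $|O|\ge2$ columns of $(\Psi+bI)^{-1}$ indexed by $O$ would be supported on $H=V\setminus O$. They would be independent null vectors of $\Psi_{HH}+bI$, contrary to Lemma 6.

So $M$ vanishes only at $\infty$, where $M\sim I/b$ has a simple zero. It therefore cannot factor through a rational function of degree above one. By Lüroth's theorem it is birational onto its curve, and $M'=M\circ\varphi$ for a rational function $\varphi$.

The rational function $\mathrm{tr}M'$ has degree $d\cdot\deg\varphi$, which is at most $d$. Hence $\varphi$ is a Möbius map. Since $M'\sim I/b$ at infinity, $\varphi(b)=b+\alpha$. Comparing poles shows that the spectrum of $\Psi'$ is that of $\Psi$ shifted by $\alpha$. In particular, $\alpha$ is real and is the same for all modalities. Monotonicity gives $b'_k=b_k-\alpha$, so $B'_\gamma=B_\gamma-\alpha I$.

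Subtract $\alpha I$ from $\Psi'$. Because the index sets cover $V$, the resolvents of $\Psi$ and $\Psi'$ now have the same diagonal. Comparing residues, their unit eigenvectors satisfy $v'_k(i)=\sigma_{ik}v_k(i)$ for some signs $\sigma_{ik}$.

For $k\ne l$, let $U=\{i:\sigma_{ik}=\sigma_{il}\}$. Both $v_k,v_l$ and $v'_k,v'_l$ are orthogonal pairs, so $\sum_{i\in U}v_k(i)v_l(i)=0$. By (8), $U$ is empty or equals $V$. The columns of $(\sigma_{ik})$ therefore agree up to sign, which gives $\Psi'=Z\Psi Z$.

Finally, let $i,j\in O_\gamma$. The law determines the residue $v_k(i)v_k(j)$, which is non-zero. Hence $Z_{ii}=Z_{jj}$. ∎
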